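# Margin Thresholds for Classification over Discrete Random Hyperplane Hashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaram and Scholz prove that Gaussian random hyperplane hashes preserve linear classification at every positive margin. Their algorithm uses ±1 entries instead, on the grounds that the central limit theorem takes over for long documents. We determine how far the guarantee survives such a substitution. Consider documents in $\mathbb R^m$ in which no coordinate carries more than a $1/L$ share of the squared norm. We ask for the smallest cosine margin at which a hash length independent of the dimension and of the data gives arbitrarily small error. With ±1 entries and their hashed classifier, this threshold is $\Theta(1/\sqrt{\log L})$. With free real weights it is $(1+o(1))/\sqrt L$. For i.i.d. entries from any fixed centred law on a finite alphabet, the threshold for linear classifiers is $\Omega(L^{-\rho/2})$, where $\rho$ is the dimension over $\mathbb Q$ of the span of the differences between letters. This exponent is exact for every algebraic alphabet. The best fixed alphabets with $q$ letters have threshold $\Theta(L^{-(q-1)/2})$.

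## 1 Introduction

A client that classifies documents locally needs a representation that is short and cheap to compute. Rajaram and Scholz [1] proposed the random hyperplane hash [6], which records the signs of $k$ random projections. They showed that a classifier, hashed in the same way as the documents, mislabels a document of angular margin $\epsilon$ with probability at most $e^{-2k\epsilon^2}$. The bound holds in every dimension and for every $\epsilon>0$.

Their proof uses Gaussian projections, while their algorithm draws one random sign per entry. They connect the two by the central limit theorem and by the observation that only very short documents behave differently. We ask **how long** a document must be for a given margin to survive, **which classifier** must be used, and **how much** a larger alphabet of entries can help.

Let $L$ be the effective length of the documents (Definition 2). We give three answers, each with a lower bound and a matching construction.

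1. With ±1 entries, the classifier of [1] needs margin of order $1/\sqrt{\log L}$ (Theorem 1). Below this, lengthening the hash can drive its error probability to one, even on a 0/1 document.
2. With ±1 entries and free weights, the threshold is $L^{-1/2}+O(L^{-1})$ (Theorem 2).
3. For a fixed alphabet of rational rank $\rho$, there are data sets of $O(k)$ documents with margin of order $L^{-\rho/2}$ on which, with high probability, every linear classifier over $k$ bits has constant error (Theorem 3). For alphabets built from a number field, a constant factor more margin restores the Gaussian hash length up to a constant (Theorem 4). For these alphabets, the length needed for $n$ documents thus jumps from logarithmic in $n$ to at least linear.

The closest work is on one-bit sensing with non-Gaussian measurements. Ai, Lapanowski, Plan and Vershynin [3] observed that ±1 measurements confuse some sparse vectors. For unit $x$, they bounded the bias of the linear estimator by $O(\|x\|_\infty^{1/2})$. Bounds of that order also appear in [9] and, for the degree-one Fourier coefficients of halfspaces, in [11]. They are the best we know of, and they give a sufficient margin of order $L^{-1/4}$. Theorem 2 finds the true order and leading constant, and Theorem 4 goes below the Berry–Esseen scale $L^{-1/2}$. Dirksen and Mendelson [7] avoid the bias by shifting the hyperplanes at random. We keep them through the origin, as in [1].

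Diophantine properties of the atoms are known to control Edgeworth expansions [4,5]. In particular, Dolgopyat and Fernando [8] found the error scale $n^{-(q-1)/2}$ for unweighted sums of $n$ variables with $q$ typical atoms. Our upper bound must hold uniformly over weighted sums and over all classifiers. Our lower bound must show that no choice of weights on the hash bits cancels the error.

Sec. 2 introduces the hash and two lemmas. Sec. 3 proves the thresholds, Sec. 4 works out examples, and Sec. 5 concludes.

## 2 Discrete Hyperplane Hashing

Throughout, $\mu$ is a fixed law with mean 0 and variance 1 whose support $A$ has $q<\infty$ letters. Its characteristic function is $\varphi$. Positive constants $c,C$ and implied constants depend only on $\mu$, and on the order $\nu$ where one is used. The parameter $L$ is at least a sufficiently large such constant, and $\tau=L^{-1/2}$. We set $\operatorname{sign}(0)=1$, write $|x|$ for the Euclidean norm, and write $\|s\|_{\mathbb Z}$ for the distance from $s$ to the integers.

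**Definition 1 (Hash).** Let $b^{(1)},\dots,b^{(k)}\in A^m$ have independent entries of law $\mu$. The hash of $x\in\mathbb R^m$ is $x'=(\operatorname{sign}\langle b^{(j)},x\rangle)_{j\le k}$.

**Definition 2 (Effective length).** A document is a nonzero $x\in\mathbb R^m$. Its effective length is $|x|^2/\|x\|_\infty^2$.

For a 0/1 document this is the number of words.

**Definition 3 (Rank and order).** The rank $\rho$ of $\mu$ is the dimension of the $\mathbb Q$-span of $A-A$, so $1\le\rho\le q-1$. For $\nu>1$, the law has order $\nu$ if
$$1-|\varphi(s)|^2\ge c|s|^{-2/(\nu-1)}$$
for all large $|s|$. By convention, every law has order 1.

This is a weak Cramér condition in the sense of [4]. It follows from classical results on simultaneous approximation.

**Lemma 1.** *If the span of $A-A$ is a real multiple of a number field, then $\mu$ has order $\rho$. If all ratios of nonzero elements of $A-A$ are algebraic, then $\mu$ has every order $\nu\in[1,\rho)$.*

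*Proof.* Assume $\rho\ge2$. Choose rationally independent $d_1,\dots,d_\rho\in A-A$ and put $\theta_l=d_l/d_1$. Let $\xi=sd_1/(2\pi)$, and let $p$ be the nearest integer. For independent $b,b'\sim\mu$,
$$1-|\varphi(s)|^2=2\,\mathbf E\sin^2\frac{s(b-b')}2\ge c\max_{l\ge1}\|\xi\theta_l\|_{\mathbb Z}^2\ge c\max_{l\ge2}\|p\theta_l\|_{\mathbb Z}^2 .$$
It suffices to know that $\max_{l\ge2}\|p\theta_l\|_{\mathbb Z}\ge c|p|^{-1/(\nu-1)}$ for all integers $p\ne0$. Perron's theorem gives this with $\nu=\rho$ when $1,\theta_2,\dots,\theta_\rho$ is a basis of a real number field. Schmidt's theorem gives it for $1<\nu<\rho$ when these numbers are algebraic and rationally independent. See [14] for both. □

Our classifiers use a discrete version of the score function that Stein's identity supplies for smooth densities (see [17]). Let $\psi:A\to\mathbb R$ satisfy
$$\mathbf E[\psi(b)P(b)]=\mathbf E[P'(b)]\quad\text{for all polynomials }P\text{ of degree at most }q-1. \tag{1}$$
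This is a nonsingular Vandermonde system. It forces $\mathbf E\psi(b)=0$, and for the ±1 law it gives $\psi(b)=b$.

**Definition 4 (Score classifier).** For a unit vector $h$, put $w_j=\sum_i h_i\psi(b_i^{(j)})$. The score classifier labels $x$ by $\operatorname{sign}\langle w,x'\rangle$.

For unit vectors $x,h$ and independent $b_i\sim\mu$, write
$$S=\sum_i x_ib_i,\qquad T=\sum_i h_i\psi(b_i),$$
$$\Phi(t)=\prod_i\varphi(tx_i),\qquad D(t)=\sum_i\bigl(1-|\varphi(tx_i)|^2\bigr).$$
On $[-1,1]$ let $J(t)=\pi t(1-|t|)\cot(\pi t)+|t|$, extended by continuity. Then $0\le J\le1$, $J(t)=1-O(t^2)$ and $J(t)=O((1-|t|)^2)$.

**Lemma 2.** *Let $x,h$ be unit vectors with $\|x\|_\infty\le\tau$.*

1. *For $l=0,1,2$, we have $|\mathbf E\,T^le^{\mathrm itS}|\le Ce^{-D(t)/3}$.*
2. *We have $\mathbf E\,Te^{\mathrm itS}=\mathrm it\langle h,x\rangle\Phi(t)+O(\tau^{q-1}|t|^qe^{-D(t)/2})$. For the ±1 law this holds with 3 in place of $q$.*
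3. *For every $\Omega>0$, we have $|\mathbf E[T\operatorname{sign}S]-\mathcal M|\le\mathcal R$, where*
$$\mathcal M=\frac1\pi\int_{-\Omega}^{\Omega}J(t/\Omega)\,\frac{\operatorname{Im}\mathbf E\,Te^{\mathrm itS}}{t}\,dt,$$
$$\mathcal R=\frac1{2\Omega}\int_{-\Omega}^{\Omega}\Bigl(1-\frac{|t|}\Omega\Bigr)\operatorname{Re}\mathbf E\bigl[(1+T^2)e^{\mathrm itS}\bigr]dt .$$
4. *If $y\in\{\pm1\}$ and $y\,\mathbf E[T\operatorname{sign}S]\ge g>0$, the score classifier outputs $y$ on $x$ with probability at least $1-e^{-ckg^2}$.*

*Proof.* Put $\chi(s)=\mathbf E\psi(b)e^{\mathrm isb}$. Since $\mathbf E\psi=0$, Cauchy–Schwarz gives $|\chi(s)|^2\le C(1-|\varphi(s)|^2)$. Hence $\sum_i|h_i\chi(tx_i)|\le C\sqrt{D(t)}$. A product of the $\varphi(tx_i)$ with at most two factors omitted has modulus at most $e^{1-D(t)/2}$. Expanding $T^l$ therefore bounds the expectation in part 1 by $C(1+D)e^{-D/2}$, which suffices.

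By (1), the Taylor coefficients of $\chi(s)-\mathrm is\varphi(s)$ vanish below degree $q$. This function is also $O(1+|s|)$, so it is $O(|s|^q)$ on the whole line. For the ±1 law it equals $\mathrm i(\sin s-s\cos s)=O(|s|^3)$. Substitute this into
$$\mathbf E\,Te^{\mathrm itS}=\sum_i h_i\chi(tx_i)\prod_{j\ne i}\varphi(tx_j)$$
and use $\sum_i|h_i||x_i|^q\le\tau^{q-1}$ to obtain part 2.

Part 3 follows Prawitz's smoothing method [12]. We use the Beurling–Vaaler inequality [15]: for all real $u$,
$$\Bigl|\operatorname{sign}u-\frac1\pi\int_{-\Omega}^{\Omega}J(t/\Omega)\frac{\sin tu}{t}\,dt\Bigr|\le\frac1\Omega\int_{-\Omega}^{\Omega}\Bigl(1-\frac{|t|}\Omega\Bigr)\cos tu\,dt .$$
Set $u=S$, multiply by $|T|\le(1+T^2)/2$, and take expectations.

Finally, $T$ is subgaussian with constant $C$, because $\psi$ is bounded and centred. The same then holds for $T\operatorname{sign}S$, which has the same absolute value. The score $\langle w,x'\rangle$ is a sum of $k$ independent copies of this variable, so part 4 is the subgaussian Hoeffding inequality [16]. □

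## 3 Classifiers over Discrete Hyperplane Hashes

We first state what it means for the guarantee of [1] to survive.

**Definition 5 (Margin threshold).** An $(L,\gamma)$-task consists of a dimension $m$, a unit vector $h\in\mathbb R^m$, and a distribution on documents of effective length at least $L$ with $|\langle h,x\rangle|\ge\gamma|x|$. The label of $x$ is $\operatorname{sign}\langle h,x\rangle$.

Call $\gamma$ attainable if, for every $\eta>0$, there is a $k$ such that on every $(L,\gamma)$-task
$$\mathbf E_{\rm hash}\ \min_{w\in\mathbb R^k,\ \theta\in\mathbb R}\ \Pr_x\bigl[\operatorname{sign}(\langle w,x'\rangle-\theta)\ne\operatorname{sign}\langle h,x\rangle\bigr]\le\eta .$$
Let $\Gamma_\mu(L)$ be the infimum of the attainable margins. Define $\Gamma_\mu^{\rm hash}(L)$ in the same way, with the classifier fixed to $w=h'$ and $\theta=0$.

Angular margin $\epsilon$ in [1] corresponds to $\gamma=\sin\pi\epsilon$. For Gaussian entries, Theorem 1 of [1] makes both thresholds zero.

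**Theorem 1.** *For the ±1 law,*
$$\frac{1-o(1)}{\sqrt{\ln L}}\le\Gamma_\mu^{\rm hash}(L)\le\frac{18}{\sqrt{\ln L}} .$$
*The lower bound is witnessed by one 0/1 document, which is mislabelled with probability at least $1-e^{-ck/L}$.*

*Proof.* Let $n$ be the least even integer with $n\ge L$, and let $a$ be the least odd integer with $a^2\ge n\ln(32n)$. In dimension $n+1$ take
$$x=(1,1,\dots,1),\qquad h\propto(-a,1,\dots,1). \tag{2}$$
Their cosine is $(n-a)/\sqrt{(n+1)(a^2+n)}=(1-o(1))/\sqrt{\ln L}$, so the label is $+1$.

Let $U=b_1+\dots+b_n$. The two hash bits are $\operatorname{sign}(U+b_0)$ and $\operatorname{sign}(U-ab_0)$, and neither argument vanishes. By symmetry we may fix $b_0=1$. The bits then disagree exactly when $0\le U<a$. Their product has mean
$$2\Pr[U>a]-\Pr[U=0]\le2e^{-a^2/(2n)}-\frac1{\sqrt{2n}}\le-\frac1{\sqrt{8n}} .$$
Hoeffding's inequality gives $\langle h',x'\rangle<0$ with probability at least $1-e^{-k/(16n)}$.

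For the upper bound, let $x,h$ be unit vectors with $\|x\|_\infty\le\tau$ and $\langle h,x\rangle\ge\gamma=18/\sqrt{\ln L}$. Negative documents are treated identically. Put $I=\{i:|h_i|>\sqrt\tau\}$. Then $I$ has at most $1/\tau$ elements, so $|x_I|\le\sqrt\tau$ and $\sum_{i\notin I}h_ix_i\ge\gamma/2$.

Replace the $b_i$ with $i\notin I$ by standard Gaussians. This turns $S$ and $T$ into
$$\tilde S=sG+\langle x_I,b_I\rangle,\qquad \tilde T=\gamma_1G+W .$$
Here $G$ is standard Gaussian and independent of $(b_I,W)$, and $s\ge1/2$, $\gamma_1\ge\gamma/2$. The variable $W$ is symmetric with $\mathbf EW^2\le1$.

Smooth the sign function on $[-\eta,\eta]$, with $\eta=\tau^{1/8}$. Replacing one variable at a time and using Taylor's theorem changes the expected product of the smoothed signs by at most
$$C\eta^{-3}\sum_{i\notin I}(|x_i|+|h_i|)^3\le C\eta .$$
Each of $\tilde S,\tilde T$ lies in $[-2\eta,2\eta]$ with probability $O(\eta/\gamma)$. The same replacement, applied to a smooth bump, gives this bound for $S,T$ on $[-\eta,\eta]$. Also $\operatorname{sign}\tilde S\ne\operatorname{sign}G$ with probability $O(\sqrt\tau)$. By the symmetry of $W$,
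$$\mathbf E[\operatorname{sign}S\operatorname{sign}T]\ge\Pr[|W|<\gamma_1|G|]-C\eta/\gamma\ge\tfrac34\Pr[|G|>4/\gamma]-C\eta/\gamma .$$
The first term on the right is at least $ce^{-9/\gamma^2}=cL^{-1/36}$. The second is $O(L^{-1/16}\sqrt{\ln L})$. The mean is thus at least $cL^{-1/36}$, and Hoeffding's inequality shows that $\gamma$ is attainable. □

### 3.1 Free Weights over ±1 Hashes

Example (2) loses information by hashing the classifier. With real weights, only the loss on the document side remains, and we can find its leading constant.

**Theorem 2.** *For the ±1 law and every unit vector $x$ with $\|x\|_\infty\le\tau$,*
$$\Bigl|\sqrt{\pi/2}\;\mathbf E\bigl[b\operatorname{sign}\langle b,x\rangle\bigr]-x\Bigr|\le\tau+C\tau^2 . \tag{3}$$
*On an $(L,\gamma)$-task with $\gamma>\tau+C\tau^2$, the score classifier mislabels each document with probability at most $\exp(-ck(\gamma-\tau-C\tau^2)^2)$. Moreover,*
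$$\frac1{\sqrt{L+3}}\le\Gamma_\mu(L)\le\frac1{\sqrt L}+\frac CL .$$

*Proof.* Fix a unit vector $h$, put $z=\langle h,x\rangle$, and apply Lemma 2 with $\Omega=\pi/\tau$. Concavity of the sine on $[0,\pi]$ gives $|\sin tx_i|\ge(|x_i|/\tau)|\sin t\tau|$ for $|t|\le\Omega$. Hence
$$D(t)\ge\frac{\sin^2t\tau}{\tau^2}\ge\frac4{\pi^2}\min(|t|,\Omega-|t|)^2 .$$
The weights in $\mathcal M$ and $\mathcal R$ vanish at $\pm\Omega$, to second and first order respectively. By Lemma 2(1), the range $\Omega/2\le|t|\le\Omega$ therefore contributes $O(\tau^3)$ to $\mathcal M$ and $O(\tau^2)$ to $\mathcal R$.

Now let $|t|\le\Omega/2$. For $|s|\le\pi/2$ we have $0\le\cos s\le e^{-s^2/2}$ and $\cos s=e^{-s^2/2}+O(s^4)$. Telescoping the product, and then using Lemma 2(2), gives
$$\Phi(t)=e^{-t^2/2}+O(\tau^2e^{-ct^2}),\qquad \mathbf E\,Te^{\mathrm itS}=\mathrm itz\,e^{-t^2/2}+O(\tau^2|t|e^{-ct^2}).$$
For the second moment,
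$$\mathbf E\,T^2e^{\mathrm itS}=\Phi(t)-\sum_{i\ne j}h_ih_j\sin(tx_i)\sin(tx_j)\prod_{l\ne i,j}\cos(tx_l).$$
Use $\sin s=s\cos s+O(|s|^3)$ and $\sum_{i\ne j}h_ih_jx_ix_j=z^2+O(\tau^2)$. The expression becomes $(1-t^2z^2)e^{-t^2/2}+O(\tau^2e^{-ct^2})$. Integrating,
$$\mathcal M=\sqrt{2/\pi}\,z+O(\tau^2),\qquad \mathcal R=\sqrt{2/\pi}\,(1-z^2/2)\,\tau+O(\tau^2).$$
Taking the supremum over $h$ proves (3). Lemma 2(4) gives the error bound and hence the upper bound on $\Gamma_\mu$.

The lower bound lengthens the sparse example of [3]. Let $n$ be the least odd integer with $n\ge L$, and consider $(1,\dots,1,\pm s)$ with $n$ ones and $0<s<1$. A sum of $n$ signs has absolute value at least 1, so these documents always have the same hash. The last coordinate separates them with margin $s/\sqrt{n+s^2}$. Let $s\to1$. This pair also shows that the coefficient of $\tau$ in (3) cannot be lowered. □

### 3.2 A Lower Bound for Every Alphabet

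The last example relies on sums of letters lying in a lattice, which fails when $\rho\ge2$. We use a different obstruction. The mean of a hash bit, as a function of two distinguished coordinates, has jumps of height at least $cL^{-\rho/2}$, whereas its average slope is $O(L^{-1/2})$. We position the jumps so that no linear combination of bits can cancel them all along the decision boundary.

**Theorem 3.** *Let $\mu$ have rank $\rho$. For every $k\ge1$ there is a set of at most $Ck$ documents in dimension at most $CkL$, of effective length at least $L$ and separable with margin $cL^{-\rho/2}$, with the following property. With probability at least $1-e^{-k}$, every classifier $\operatorname{sign}(\langle w,x'\rangle-\theta)$ over the $k$-bit hash mislabels at least a fraction $1/(96q^2)$ of the set. In particular, $\Gamma_\mu(L)\ge cL^{-\rho/2}$.*

*Proof.* **Step 1: a background sum.** Let $n=\lceil L/2\rceil$, and let $X,X'$ be independent sums of $n$ letters drawn from $\mu$. Put $Z=X-X'$ and $Q(r)=\Pr[|Z|\le r]$. We need three facts:

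- (a) $\Pr[Z=0]\ge cL^{-\rho/2}$.
- (b) $Q(r)\le C(r+1)/\sqrt L$.
- (c) Every interval of length $Kr$ has probability at most $(K+3)Q(r)$ under $Z$.

For (a), identify the group generated by $A-A$ with $\mathbb Z^\rho$. By Chebyshev's inequality, $X$ lies with probability at least $1/2$ in a set of $O(n^{\rho/2})$ points. Cauchy–Schwarz then bounds $\Pr[X=X']$ from below. Fact (b) follows from the Berry–Esseen theorem.

For (c), let $p_l=\Pr[lr\le X<(l+1)r]$. If $Z$ lies in the given interval, the difference between the cell indices of $X$ and $X'$ takes one of at most $K+3$ values. Each value $e$ has probability $\sum_lp_lp_{l+e}\le\sum_lp_l^2\le Q(r)$.

For $v>0$ and two further independent letters $b,b'$, put $Z_v=Z+v(b-b')$. By conditioning, the bound in (c) also holds for $Z_v$. Since $Z_v$ is symmetric,
$$F(s):=\mathbf E\operatorname{sign}(Z_v+s)=2\Pr[Z_v\le s]-1,$$
and $F(-s)=-F(s)$ unless $s$ is an atom. Let $d=\max A-\min A$ and $p_*=\Pr[b-b'=d]>0$.

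**Step 2: test points.** Choose a generic orthonormal basis $g,h$ of $\mathbb R^2$, so that $\beta\mapsto\langle\beta,g\rangle$ is injective on $A^2\cup(-A^2)\cup\{0\}$. List the members of this set with positive value as $\beta_1,\dots,\beta_N$, ordered so that $\lambda_i=\langle\beta_i,g\rangle$ increases. Then $N\le q^2$. Put $B=\max_i|\beta_i|$, and fix $v_0\le1/2$ with $0<2v_0d/\lambda_1\le1/2$.

Let
$$r=c_1L^{-(\rho-1)/2},\qquad\delta=c_2r,$$
where the small constants $c_1\le1$ and $c_2<1/B$ will be chosen last. For $v\in[v_0,2v_0]$ and $u\in[2r/\lambda_1,3r/\lambda_1]$, put $t_i=vd/\lambda_i$. The $4N$ test points are
$$(t_i\pm u)\,g\pm\delta h,\qquad i=1,\dots,N,$$
with the two signs chosen independently. They lie in the unit disc when $c_1,c_2$ are small. The label of a point is the sign in front of $\delta h$.

Define
$$\Delta_{ij}=F\bigl(\langle\beta_j,(t_i+u)g+\delta h\rangle\bigr)-F\bigl(\langle\beta_j,(t_i-u)g+\delta h\rangle\bigr),$$
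$$V_j(t)=2\Pr[|Z_v-\lambda_jt|\le B\delta].$$
The first quantity measures change along the boundary, and the second bounds change across it.

The number $\Delta_{ij}$ is twice the probability of an interval within distance $Cr$ of $\lambda_jt_i$. For $j=i$, this interval contains $[vd-r,vd+r]$. Thus, using (c),
$$\Delta_{ii}\ge2p_*Q(r),\qquad0\le\Delta_{ij}\le C_1Q(r). \tag{4}$$

For $j>i$ and every admissible $u$,
$$\Delta_{ij}\le2\Pr\Bigl[\bigl|Z-v\bigl(d\lambda_j/\lambda_i-(b-b')\bigr)\bigr|\le Cr\Bigr].$$
The coefficient of $v$ is bounded, and it is at least $d(\lambda_j/\lambda_i-1)>0$. For fixed $Z,b,b'$, the event therefore holds on a set of $v$ of measure $O(r)$, and this set is empty unless $|Z|\le C$. Averaging over $v$ and using (b), we can fix $v$ so that, for every $u$,
$$\sum_{i<j}\Delta_{ij}\le C_2\,r/\sqrt L . \tag{5}$$

Next average over $u$. For fixed $Z_v$, the event defining $V_j(t_i\pm u)$ holds for a fraction $O(\delta/r)$ of the values of $u$. It holds for none unless $|Z_v-\lambda_jt_i|\le Cr$. By (c) and Markov's inequality, a set of $u$ of positive measure satisfies
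$$\sum_{i,j}\bigl(V_j(t_i+u)+V_j(t_i-u)\bigr)\le C_3\,c_2\,Q(r). \tag{6}$$
Fix such a $u$ for which the test points $z$ are distinct and no $\langle\beta_j,z\rangle$ is an atom of $Z_v$. This excludes only finitely many values. The constants $C_1,C_2,C_3$ do not depend on $c_1,c_2$.

**Step 3: no combination has all signs right.** Consider any function
$$f(z)=\alpha_0+\sum_{j=1}^N\alpha_jF(\langle\beta_j,z\rangle). \tag{7}$$
Suppose that $f\ge0$ at all positive test points and $f<0$ at all negative ones. Then $\alpha_1,\dots,\alpha_N$ are not all zero. Put $R=1+C_1/p_*$, choose $i\ge1$ maximizing $|\alpha_i|R^{-i}$, and scale so that $|\alpha_i|=1$. We have
$$\sum_{1\le j<i}|\alpha_j|\le\frac{p_*}{C_1},\qquad\max_{j\ge1}|\alpha_j|\le R^N .$$
Let $E=|f((t_i+u)g+\delta h)-f((t_i-u)g+\delta h)|$. By (4) and (5),
$$E=\Bigl|\sum_j\alpha_j\Delta_{ij}\Bigr|\ge p_*Q(r)-R^NC_2c_1L^{-\rho/2}.$$
On the other hand, for $t=t_i\pm u$ the assumed signs give
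$$0\le f(tg+\delta h)\le f(tg+\delta h)-f(tg-\delta h)\le R^N\sum_jV_j(t).$$
Hence $E\le R^NC_3c_2Q(r)$ by (6).

By (a), a small enough $c_1$ makes the lower bound at least $2p_*Q(r)/3$. A small enough $c_2$ makes the upper bound at most $p_*Q(r)/3$. This is a contradiction, so every function (7) has the wrong sign at some test point.

**Step 4: the documents.** Take two distinguished coordinates and $P$ disjoint blocks of $2n+2$ further coordinates. For each test point $z$ and each block, form a document as follows. It has $z$ on the distinguished coordinates. On the block it has $n$ entries $1$, $n$ entries $-1$, and the entries $v,-v$. It is zero elsewhere.

Each document has effective length at least $L$. The vector $h$, padded with zeros, separates the documents with margin at least $\delta/\sqrt{L+5}\ge cL^{-\rho/2}$.

Condition on the hash entries in the distinguished coordinates. For a fixed $z$, the $P$ documents then have i.i.d. hashes. Each hash has independent bits, with means $F(\langle\beta,z\rangle)$ for various $\beta\in A^2$. By (b) and symmetry, these means lie in $[-1/2,1/2]$. For any $w,\theta$, the mean of $\langle w,x'\rangle-\theta$ has the form (7) on the test points. It therefore has the wrong sign at one of them.

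Let $Y$ be the centred score at that point. A sign variable with mean in $[-1/2,1/2]$ has kurtosis at most $7/3$, so $\mathbf EY^4\le3(\mathbf EY^2)^2$. Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2/3)^{1/2}$. Since $\mathbf EY_+=\mathbf EY_-=\mathbf E|Y|/2$, Cauchy–Schwarz shows that both $\Pr[Y\ge0]$ and $\Pr[Y\le0]$ are at least $1/12$. Thus every fixed classifier errs with probability at least $1/12$ at some test point.

Linear classifiers on $\mathbb R^k$ have VC dimension $k+1$. By the VC theorem [16], with probability at least $1-\zeta$, their errors on $P$ i.i.d. samples are all within $C\sqrt{(k+\ln(1/\zeta))/P}$ of their expectations. Apply this to each test point with $\zeta=e^{-k}/(4N)$ and $P=Ck$ large enough that the deviation is at most $1/24$. Every classifier then mislabels at least $P/24$ of the $4NP$ documents. □

This construction uses negative entries and concerns linear classifiers. Both restrictions can be removed at the cost of a power of $\log k$.

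**Proposition 1.** *For every $k\ge1$ there are two nonnegative documents of effective length at least $L$, separated with margin $cL^{-\rho/2}(\ln4k)^{-(\rho-1)/2}$, whose $k$-bit hashes coincide with probability at least $1/2$.*

*Proof.* Let $g_1>0,g_2,\dots,g_\rho$ be a basis of the group generated by $A-A$. For any integer $H\ge1$, Dirichlet's theorem gives an integer $1\le p\le H^{\rho-1}$ such that $s=p/g_1$ satisfies $\|sg_l\|_{\mathbb Z}\le1/H$ for all $l$. Modulo 1, all the numbers $sa$ with $a\in A$ are then within $C/H$ of one point.

Let $X$ be a sum of $n=\lceil L\rceil$ letters, let $\eta$ be a small constant, and take $H=\lceil C\eta^{-1}\sqrt{n\ln4k}\rceil$. By Hoeffding's inequality, there is a deterministic $\omega$ such that $\|sX-\omega\|_{\mathbb Z}\le\eta$ except with probability $1/(2k)$.

Put $v_0=1/(3g_1)$. For each nonzero $a\in A$, the set of $v\in[v_0,2v_0]$ with $\|\omega+va\|_{\mathbb Z}\le3\eta$ has measure $O(\eta)$. Choose $v$ outside all these sets, and let $\delta=\eta/\max_{a\in A}|a|$, which we may assume is at most $v_0$. The documents are
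$$x_\pm=(1,\dots,1,(v\pm\delta)/s),$$
with $n$ ones and last entry in $[0,1]$.

If the last entry of $b$ is zero, the two projections are equal. Otherwise, outside the exceptional event, the two numbers $s\langle b,x_\pm\rangle$ lie strictly between the same consecutive integers. A union bound over the $k$ bits gives the collision probability. Finally, $(-v/(sn),\dots,-v/(sn),1)$ has norm at most $\sqrt2$ and inner products $\pm\delta/s$ with $x_\pm$. The margin is at least $c/(H^{\rho-1}\sqrt L)$. □

### 3.3 A Matching Classifier

**Theorem 4.** *Let $\mu$ have order $\nu\in[1,q-1]$. On every $(L,\gamma)$-task with $\gamma\ge CL^{-\nu/2}$, the score classifier mislabels each document with probability at most $e^{-ck\gamma^2}$. In particular, $O(\gamma^{-2}\log(n/\zeta))$ bits separate $n$ such documents with probability at least $1-\zeta$.*

*Proof.* Let $x,h$ be unit vectors with $\|x\|_\infty\le\tau$. By Lemma 2(4), it suffices to show that
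$$\mathbf E[T\operatorname{sign}S]=a_x\langle h,x\rangle+O(\tau^\nu)\quad\text{with }a_x\ge1/2. \tag{8}$$

Suppose first that $\nu>1$. Put $\kappa=2/(\nu-1)$ and $\Omega=\tau^{-\nu}$. We have $|\varphi(s)|<1$ for $s\ne0$, since equality would persist at all multiples of $s$. Also $1-|\varphi(s)|^2\sim s^2$ near zero. Hence $1-|\varphi(s)|^2\ge cs^2\min(1,|s|^{-2-\kappa})$ for all $s$. Summing over the coordinates,
$$D(t)\ge\begin{cases}ct^2,&|t|\le1/\tau,\\ c(\Omega/|t|)^\kappa,&|t|\ge1/\tau.\end{cases} \tag{9}$$

Used pointwise, (9) would cost a logarithmic factor. We avoid it with a level-set argument of the kind used in [10,13]. The identity
$$D(t)=\tfrac12\sum_i\mathbf E\bigl|e^{\mathrm itx_i(b-b')}-1\bigr|^2$$
shows that $\sqrt D$ is even and subadditive. If $D(t),D(t')\le\lambda$ with $\lambda\ge1$, then $D(t-t')\le4\lambda$. By (9), either $|t-t'|\le C\sqrt\lambda$ or $|t-t'|\ge c\Omega\lambda^{-1/\kappa}$.

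Cover $[-\Omega,\Omega]$ by $O(\lambda^{1/\kappa})$ intervals shorter than the latter distance. Each meets $\{D\le\lambda\}$ in a set of diameter $O(\sqrt\lambda)$. The level set therefore has measure $O(\lambda^{1/2+1/\kappa})$ in $[-\Omega,\Omega]$, and
$$\int_{-\Omega}^{\Omega}e^{-D(t)/4}\,dt\le C. \tag{10}$$

Lemma 2(1) and (10) give $\mathcal R=O(1/\Omega)$. For $1/\tau\le|t|\le\Omega$, (9) gives $1/|t|\le CD(t)^{1/\kappa}/\Omega$. By Lemma 2(1) and (10) again, this range contributes $O(1/\Omega)$ to $\mathcal M$. By Lemma 2(2), the remaining range contributes $a_x\langle h,x\rangle+O(\tau^{q-1})$, where
$$a_x=\frac1\pi\int_{|t|\le1/\tau}J(t/\Omega)\operatorname{Re}\Phi(t)\,dt .$$
On this range $|\Phi(t)|\le e^{-ct^2}$. As $\tau\to0$, we have $\Phi(t)\to e^{-t^2/2}$ uniformly in $x$ and on bounded sets of $t$. Hence $a_x\to\sqrt{2/\pi}$ uniformly, which proves (8).

For $\nu=1$, take $\Omega=s_0/\tau$, where $1-|\varphi(s)|^2\ge s^2/2$ on $[-s_0,s_0]$. Then $D(t)\ge t^2/2$ throughout $[-\Omega,\Omega]$. The same estimates apply, with $a_x$ integrated over this interval and no outer range. □

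Together with Lemma 1, Theorems 3 and 4 determine the threshold.

**Corollary 1.** *If the ratios of nonzero differences of letters are algebraic, then $\Gamma_\mu(L)=L^{-\rho/2+o(1)}$. If the span of the differences is a real multiple of a number field, then $\Gamma_\mu(L)=\Theta(L^{-\rho/2})$.*

## 4 Examples

Take $n=10^6$ in (2), so that $a=4159$. The cosine exceeds $0.23$. With 8192 Gaussian bits, the bound of [1] puts the error probability below $e^{-90}$. With 8192 bits from the ±1 law, the hashed classifier errs with probability above $0.49$, because the bit products have negative mean and a tie has probability below $0.01$. This does not conflict with the experiments in [1], which train real weights in the hash space.

Table 1 applies our results to several alphabets. Each may carry any fixed positive probabilities and is then centred and scaled, which does not affect the hypotheses of Corollary 1. The first row uses equal probabilities.

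**Table 1.** Margin thresholds with free weights.

| Alphabet | Rank | $\Gamma_\mu(L)$ |
|---|---|---|
| $\{-1,1\}$ | 1 | $L^{-1/2}+O(L^{-1})$ |
| Any rational alphabet, such as $\{-1,0,1\}$ from [2] | 1 | $\Theta(L^{-1/2})$ |
| $\{0,1,\sqrt2\}$ or $\{\pm1,\pm\sqrt2\}$ | 2 | $\Theta(L^{-1})$ |
| $\{0,1,2^{1/3},2^{2/3}\}$ | 3 | $\Theta(L^{-3/2})$ |
| $\{0\}\cup\{2^{j/(q-1)}:0\le j\le q-2\}$ | $q-1$ | $\Theta(L^{-(q-1)/2})$ |

Since $\rho\le q-1$, the last row has the optimal order among fixed laws on $q$ letters. Two random bits per entry can therefore cube the threshold. A Gaussian rounded to any fixed finite grid changes only its constant.

## 5 Conclusion

Replacing Gaussian hyperplanes by discrete ones creates a smallest usable margin. For ±1 entries it is of order $1/\sqrt{\log L}$ with the hashed classifier and asymptotic to $1/\sqrt L$ with free weights. For algebraic alphabets, its exponent with free weights is half the rational rank.

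These are worst-case statements for a fixed alphabet and exact arithmetic, and the constants depend on the alphabet. The data set in Theorem 3 grows with the hash length. For $\rho\ge2$, we leave open the threshold when the hash length may depend arbitrarily on the data set.
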